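# Canonical von Mises statistics of ψ-mixing observations: moment inequalities and limit theorems without a mixing rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider canonical (degenerate) von Mises statistics of arbitrary order $d$ based on a strictly stationary $\psi$-mixing sequence. Nothing is assumed about the speed of mixing.

The first part gives a maximal $L_p$-inequality, $p\ge2$, for statistics whose summands have finite $p$th moments. The bound grows with $p$ and with the sample size as it does for independent observations.

The second part shows that a statistic with square integrable summands converges, also as a process, to a multiple stochastic integral with respect to a nonorthogonal Gaussian noise. This removes the condition $\sum_k k^{2d-2}\psi(k)<\infty$ from a theorem of Borisov and Bystrov. For uniform marginals and $\psi(1)<\infty$, their integrability conditions on the diagonals are weakened as well.

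## 1. Moment inequalities for canonical kernels under ψ-mixing.

### *1.1. Introduction and statement of the main inequality.*

Let $\{X_i;\ i\ge1\}$ be a strictly stationary sequence with values in a measurable space $(\mathfrak X,\mathcal A)$ and marginal law $P$. Let $\{X_i^*\}$ be independent variables with law $P$. Put

$$\psi(k):=\sup\left|\frac{\mathbf P(A\cap B)}{\mathbf P(A)\mathbf P(B)}-1\right|,$$

where $A\in\sigma(X_1,\dots,X_j)$ and $B\in\sigma(X_{j+k},X_{j+k+1},\dots)$ have positive probability and $j\ge1$ is arbitrary.

**Standing Assumption.** $\psi(k)\to0$ as $k\to\infty$.

Finitely many of the coefficients may be infinite. Throughout, $\varepsilon:=2^{-18}$, and $m$ is the least positive integer with $\psi(m)\le\varepsilon$.

For a measurable kernel $f:\mathfrak X^d\to\mathbb R$ and $0\le t\le 1$, set

$$T_k(f):=\sum_{1\le i_1,\dots,i_d\le k}f(X_{i_1},\dots,X_{i_d}),\qquad V_n(t,f):=n^{-d/2}T_{[nt]}(f).$$

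The von Mises statistic is $V_n(f):=V_n(1,f)$. Write $X_{\mathbf i}:=(X_{i_1},\dots,X_{i_d})$, with repeated indices allowed. Let $\mathcal K_p$ be the space of kernels with $\mathbf E|f(X_{\mathbf i})|^p<\infty$ for every $\mathbf i$. By (10) below, the norm

$$\|f\|_{(p)}:=\sup_{\mathbf i}\|f(X_{\mathbf i})\|_p$$

is finite on $\mathcal K_p$. Denote by $E_l$ integration with respect to $P$ in the $l$th argument. A kernel is *canonical* if $(E_lf)(X_{\mathbf i})=0$ a.s. for all $l$ and $\mathbf i$. This holds, in particular, if $E_lf\equiv0$ for all $l$.

The closest earlier work falls into four groups.

**I.** *Independent observations.* The limit theory goes back to von Mises [19]; see [11] for its form in terms of multiple Wiener integrals. Exponential bounds for canonical $U$-statistics are in [1].

**II.** *Square integrable kernels under $\psi$-mixing.* Borisov and Bystrov [3, Theorem 2], [4] considered $[0,1]$-uniform observations and kernels that are square integrable on the cube and on all its diagonals. They proved that $V_n(f)$ converges in law to a multiple stochastic integral if

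$$\sum_{k\ge1}k^{2d-2}\psi(k)<\infty.\tag{1}$$

**III.** *Kernels with additional structure under weaker types of dependence.* Borisov and Volodko [5, 6] treat kernels with absolutely summable orthogonal expansions, under $\sum\varphi^{1/2}(k)<\infty$ or a polynomial $\alpha$-mixing rate. Exponential inequalities under $\varphi$-mixing are given in [6], and a functional theorem in [7]. Other approaches use smooth bivariate kernels [17], positive semidefinite bivariate kernels with a martingale property [18], or projective tensor products [10].

**IV.** *Bounded kernels under absolute regularity.* Giraudo [13, Proposition 5.2] bounds the second moment of a canonical $U$-statistic in terms of $\sum k^{d-1}\beta(k)$. The maximal version there has an extra logarithmic factor.

The main result of this paper, Theorem 2 in Section 2, is that the theorem of group II holds for every $d$ with condition (1) deleted. Our concern is the case $d\ge2$; order one is included as the base of an induction. The theorem rests on the following inequality.

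**Theorem 1.** *Under the Standing Assumption, let $2\le p<\infty$ and let $f\in\mathcal K_p$ be a canonical kernel of order $d$. Then, for all $n$,*

$$\Big\|\max_{k\le n}|T_k(f)|\Big\|_p\le C(d,m)\,(pn)^{d/2}\,\|f\|_{(p)}.\tag{2}$$

*If $|f|\le1$, then, with some $c(d,m)>0$ and for all $x>0$,*

$$\mathbf P\Big(\sup_{t\le1}|V_n(t,f)|>x\Big)\le\exp\big(2-c(d,m)\,x^{2/d}\big).\tag{3}$$

**Remark 1.** The factor $(pn)^{d/2}$ and the exponent $2/d$ cannot be improved. For independent random signs and $f=x_1\cdots x_d$, the limit of $V_n(f)$ is the $d$th power of a standard normal variable.

**Remark 2.** In [3] the mixed moments of the empirical measure are estimated term by term, which produces the weight $k^{2d-2}$. Here we cut the sample in half and use induction on $d$. Only orders one and two then need quantitative information on the dependence. Subsection 1.2 obtains this information from $\psi$-mixing itself.

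Lemma 1 controls the dependence at each scale by the increment of a bounded monotone extremal quantity. This was suggested by the tightness argument of Dekking and Host [9] for branching random walks, and the repeated reweighting is modelled on Riesz products. Doubling arguments for variances, of the kind used in Lemma 2, go back to [14] and [8].

### *1.2. Analysis of the dependence between finite blocks.*

In this subsection intervals consist of integers. For a finite set $I$, let $P_I$ be the law of $X_I:=(X_i)_{i\in I}$. Write $I\prec_kJ$ if $\min J-\max I\ge k$.

Suppose that $I\prec_kJ$ and $\psi(k)<\infty$. By the monotone class theorem, the inequality defining $\psi(k)$ extends from rectangles to the product $\sigma$-field. Hence $P_{I\cup J}$ has a density $L_{I,J}$ with respect to $P_I\otimes P_J$, and

$$|L_{I,J}-1|\le\psi(k).\tag{4}$$

In particular, the correlation between a function of $X_I$ and a function of $X_J$ is at most $\psi(k)$ in modulus. If $I'\subset I$ and $J'\subset J$, then $L_{I',J'}$ is the conditional expectation of $L_{I,J}$ under $P_I\otimes P_J$, given $(x_{I'},x_{J'})$.

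For $n\ge m$, put

$$\chi(I,J):=\|L_{I,J}-1\|_{L_2(P_I\otimes P_J)},\qquad \kappa(n,N):=\max\{\chi(I,J):\ I\prec_nJ,\ \ I,J\subset[1,N]\}.$$

An empty maximum is zero. By (4), $\kappa(n,N)\le\varepsilon$.

**Lemma 1.** *There is a nondecreasing function $\lambda$ with values in $[0,3\varepsilon]$ such that, for $m<n\le N$,*

$$\kappa(2^{20}n,N)\le8\big(\lambda(N)-\lambda(n)\big)+\tfrac12\kappa(n,N).$$

*Proof.* **Definition of $\lambda$.** For $1\le s\le n-m$, put $G_s:=[1,s]$ and $H_s:=[s+m,n]$. A *weight of length $n$* is a family $w=(w_s)$ of nonnegative measurable functions $w_s(x_{G_s},x_{H_s})$ whose total $W:=\sum_sw_s(X_{G_s},X_{H_s})$ satisfies

$$\mathbf EW=1,\qquad\mathbf EW^2\le4.$$

An example is $w_1\equiv1$ with all other terms zero. The *value* of $w$ is

$$v(w):=\sum_s\int w_s\,d(P_{G_s}\otimes P_{H_s}).$$

By (4), $(1+\varepsilon)^{-1}\le v(w)\le(1-\varepsilon)^{-1}$.

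Let $\Lambda^+(n)$ and $\Lambda^-(n)$ be the supremum and the infimum of the values of all weights of length $n$. A weight is also a weight of any greater length, with the same value. So $\Lambda^+$ is nondecreasing and $\Lambda^-$ is nonincreasing. Put $\lambda:=\Lambda^+-\Lambda^-$.

**Construction of a longer weight.** Fix $I\prec_{2^{20}n}J$ in $[1,N]$. Write $\kappa:=\kappa(n,N)$ and $K:=1/\varepsilon=2^{18}$. For $1\le i\le K$, let

$$o_i:=\max I+(2i-1)n,\qquad B_i:=o_i+[1,n],\qquad B:=\textstyle\bigcup_iB_i.$$

Then $I\prec_nB_1\prec_n\dots\prec_nB_K\prec_nJ$.

Take a weight $w$ of length $n$. Let $W_i$ be its total evaluated on $X_{B_i}$, and let $\overline W:=K^{-1}\sum_iW_i$. Then $\mathbf E\overline W=1$ and

$$\operatorname{Var}\overline W\le3(K^{-1}+\varepsilon)=6\varepsilon.$$

Take also a function $h(x_I,x_J)\ge0$ with $\|h\|_{L_2(P_I\otimes P_J)}\le1/2$. Put $h_0:=\int h\,d(P_I\otimes P_J)$. Under the sign $\mathbf E$, the function $h$ is evaluated at $(X_I,X_J)$.

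The law of $(X_I,X_B,X_J)$ has density $L:=L_{I,B\cup J}L_{B,J}\le(1+\varepsilon)^2$ with respect to $P_I\otimes P_B\otimes P_J$. Therefore

$$\mathbf E(1+h)^2\overline W^2\le(1+\varepsilon)^2\cdot\tfrac94\cdot(1+6\varepsilon)\le4,$$

and $z:=\mathbf E(1+h)\overline W$ lies in $[1,2]$. It follows that

$$w'_{o_i+s}:=\frac{1+h(x_I,x_J)}{Kz}\;w_s(x_{o_i+G_s},x_{o_i+H_s}),$$

with all other terms zero, is a weight of length $N$. We claim that

$$z=1+\mathbf Eh+e_1,\qquad |e_1|\le3\sqrt\varepsilon\,\kappa,\tag{5}$$

$$z\,v(w')=v(w)(1+h_0)+e_2,\qquad |e_2|\le12\sqrt\varepsilon\,\kappa.\tag{6}$$

**Proof of (5).** Since $\overline W-1$ is centered,

$$e_1=\int h\,(\overline W-1)(L-1)\,d(P_I\otimes P_B\otimes P_J).$$

The identity $L-1=(L_{I,B\cup J}-1)L_{B,J}+(L_{B,J}-1)$ shows that the $L_2$-norm of $L-1$ is at most $(\sqrt{1+\varepsilon}+1)\kappa$. The $L_2$-norm of $h(\overline W-1)$ is at most $\frac12\sqrt{6\varepsilon}$. The Cauchy–Schwarz inequality gives (5).

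**Proof of (6).** Fix $i$ and $s$, and write $G:=o_i+G_s$, $H:=o_i+H_s$. The corresponding term of $v(w')$ is an integral with respect to

$$P_{I\cup G}\otimes P_{H\cup J}=L_{I,G}L_{H,J}\cdot(P_I\otimes P_G\otimes P_H\otimes P_J).$$

Put

$$a_{is}(x_G):=\|L_{I,G}(\cdot,x_G)-1\|_{L_2(P_I)},\qquad b_{is}(x_H):=\|L_{H,J}(x_H,\cdot)-1\|_{L_2(P_J)}.$$

For fixed $x_G$ and $x_H$,

$$\Big|\int hL_{I,G}L_{H,J}\,d(P_I\otimes P_J)-h_0\Big|\le\tfrac12\big((1+\varepsilon)a_{is}+b_{is}\big).$$

Multiply by $w_s$, integrate with respect to $P_G\otimes P_H\le(1-\varepsilon)^{-1}P_{G\cup H}$, and sum over $s$ and $i$. This gives

$$|e_2|\le\frac1K\sum_i\mathbf E\Big[W_i\big(\max_sa_{is}+\max_sb_{is}\big)\Big].$$

Under $P_I\otimes P_{B_i}$, the functions $L_{I,o_i+G_s}-1$ form a martingale in $s$, closed by $L_{I,B_i}-1$. By Doob's inequality,

$$\mathbf E\max_sa_{is}^2\le\int\max_s(L_{I,o_i+G_s}-1)^2\,d(P_I\otimes P_{B_i})\le4\chi(I,B_i)^2.$$

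The same argument with $s$ decreasing applies to $b_{is}$. As $\|W_i\|_2\le2$, we get

$$|e_2|\le\frac4K\sum_i\big(\chi(I,B_i)+\chi(B_i,J)\big).\tag{7}$$

Now work in $L_2(P_I\otimes P_B)$, with $F:=L_{I,B}-1$ and $F_i:=L_{I,B_i}-1$. For almost every $x_I$, the $F_i$ are centered functions of the separated blocks $B_i$. So (4) yields

$$\Big\|\sum F_i\Big\|^2\le(1+K\varepsilon)\sum\|F_i\|^2=2\sum\|F_i\|^2.$$

Each $F_i$ is a conditional expectation of $F$, whence

$$\sum\|F_i\|^2=\Big\langle F,\sum F_i\Big\rangle\le\kappa\Big(2\sum\|F_i\|^2\Big)^{1/2}.$$

Thus $\sum_i\chi(I,B_i)^2\le2\kappa^2$, and likewise $\sum_i\chi(B_i,J)^2\le2\kappa^2$. By (7), $|e_2|\le8\sqrt{2\varepsilon}\,\kappa$, which proves (6).

**Conclusion.** Let $u:=L_{I,J}-1$. From (5), (6) and $v(w)\le2$ we obtain

$$\Big|z\big(v(w')-v(w)\big)+v(w)\int hu\,d(P_I\otimes P_J)\Big|\le18\sqrt\varepsilon\,\kappa.$$

Choose $h:=u^-/(2\|u^-\|)$, with the norm of $L_2(P_I\otimes P_J)$, or $h:=0$ if $u^-=0$. Since $v(w)\ge1/2$ and $z\le2$,

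$$\|u^-\|\le8\big(\Lambda^+(N)-v(w)\big)+72\sqrt\varepsilon\,\kappa.$$

The same choice with $u^+$ gives

$$\|u^+\|\le8\big(v(w)-\Lambda^-(N)\big)+72\sqrt\varepsilon\,\kappa.$$

Both bounds hold for every weight $w$ of length $n$. Let $v(w)\to\Lambda^+(n)$ in the first and $v(w)\to\Lambda^-(n)$ in the second, and add them. As $144\sqrt\varepsilon<1/2$, the lemma follows. □

The mean of a bivariate statistic pairs a Hilbert–Schmidt kernel with the two-dimensional densities of the sequence. So we need a bound for these densities in $L_2$. For $k\ge m$, put

$$u_k:=L_{\{1\},\{k+1\}}-1,\qquad c_k:=\|u_k\|_{L_2(P\otimes P)},\qquad D(n):=2m-1+2\sum_{m\le k<n}c_k.$$

The correlation between functions of $X_i$ and $X_{i+k}$ is at most $c_k$ in modulus. Hence, for centered $g_i\in L_2(P)$ indexed by an interval of at most $n$ points,

$$\mathbf E\Big(\sum_ig_i(X_i)\Big)^2\le D(n)\sum_i\|g_i\|^2_{L_2(P)}.\tag{8}$$

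**Lemma 2.** $D(n)\le4m$ *for all $n$.*

*Proof.* Fix $j_0$ and put $\Sigma(r):=\sum_{j=0}^{j_0}\kappa(2^jm,2^{j+r}m)$. Bound each term with $j\le20$ by $\varepsilon$. To the other terms apply Lemma 1 with $n=2^{j-20}m$ and $N=2^{j+r}m$. Each dyadic increment of $\lambda$ is counted at most $r+20$ times, so

$$\Sigma(r)\le21\varepsilon+24\varepsilon(r+20)+\tfrac12\Sigma(r+20).$$

Since $\Sigma(r)\le(j_0+1)\varepsilon$ for all $r$, iteration gives $\Sigma(3)\le2106\,\varepsilon$. Writing $\kappa_j:=\kappa(2^jm,2^{j+3}m)$, we therefore have

$$\sum_{j\ge0}\kappa_j<0.01.\tag{9}$$

Now let $n=2^{j+1}m$, $I=[1,n/2]$ and $J=[n+1,3n]$, so that $\chi(I,J)\le\kappa_j$. Put

$$F(x_I,x_J):=\sum_{i\in I}\sum_{k=n}^{2n-1}u_k(x_i,x_{i+k}),\qquad\Theta:=\frac n2\sum_{k=n}^{2n-1}c_k^2.$$

Each $u_k$ is centered in both arguments. Thus $\int F\,d(P_I\otimes P_J)=0$, while $\mathbf EF(X_I,X_J)=\Theta$.

Apply (8) first in $x_I$ and then, for each $i$, in $x_J$. This gives $\int F^2\,d(P_I\otimes P_J)\le D(n)^2\Theta$. Consequently

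$$\Theta=\int F\,(L_{I,J}-1)\,d(P_I\otimes P_J)\le\kappa_jD(n)\Theta^{1/2}.$$

It follows that $\sum_{k=n}^{2n-1}c_k\le\sqrt{2\Theta}\le\sqrt2\,\kappa_jD(n)$, and so $D(2n)\le(1+3\kappa_j)D(n)$. Since $D(2m)\le3m$, (9) gives $\sup_nD(n)\le3me^{0.03}\le4m$. □

### *1.3. Proof of the main inequality.*

#### *1.3.1. The case $\psi(1)\le\varepsilon$.*

Here $m=1$, and $C$ denotes absolute constants. We need sums slightly more general than $T_k(f)$.

A *scheme of length $n$* consists of subsets $A_1,\dots,A_d$ of one integer interval with $n$ points, together with numbers $\delta_1,\dots,\delta_d\in[0,1)$. For a kernel $f$ and real $t$, put

$$T(t):=\sum_{\mathbf i:\ i_l\in A_l,\ i_l+\delta_l\le t\ \text{for all }l}f(X_{\mathbf i}),\qquad T^*:=\sup_t|T(t)|.$$

A *diagonal measure* on $\mathfrak X^d$ is the law of a vector $X^*_{\mathbf i}$. Let $\Delta_d$ be the law of $(X_1,\dots,X_1)$.

**Lemma 3.** *Let $\psi(1)\le\varepsilon$. For each $d$ there are a number $\gamma_d\le(Cd)^{d/2}$ and a convex combination $\mu_d$ of diagonal measures such that*

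$$\|T^*\|_2\le\gamma_d\,n^{d/2}\|f\|_{L_2(\mu_d)}$$

*for every bounded $f$ with $E_lf\equiv0$ for all $l$, and every scheme whose length $n$ is a power of two.*

*Proof.* **Order one.** Let $S_k$ be the sum of $f(X_i)$ over $i\in A_1$, $i\le k$, and let $S$ be the full sum. By (8) and Lemma 2, the $L_2$-norms of $S$ and $S-S_k$ are at most $2\sqrt n\,\|f\|_{L_2(P)}$. By (4),

$$|\mathbf E(S\mid X_1,\dots,X_k)-S_k|\le\varepsilon\,\mathbf E|S-S_k|\le2\sqrt n\,\|f\|_{L_2(P)}.$$

Doob's inequality gives the assertion with $\gamma_1=6$ and $\mu_1=P$.

**Halving the sample.** Let $d\ge2$, and assume that the inequality holds for all lower orders. Fix $f$, and let $a(n)$ be the supremum of $\|T^*\|_2$ over schemes of length $n$. Then $a(1)\le\|f\|_{L_2(\Delta_d)}$.

Take a scheme of length $2n$, and let $I$ and $J$ be the left and right halves of its interval. For $Q\subset\{1,\dots,d\}$, let $T_Q(t)$ be the part of $T(t)$ in which $i_l\in I$ exactly for $l\in Q$. The two extreme parts $T_{\rm left}:=T_{\{1,\dots,d\}}$ and $T_{\rm right}:=T_\emptyset$ correspond to schemes of length $n$.

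Suppose $q:=|Q|$ satisfies $0<q<d$. Then $T_Q(t)=0$ for $t<\min J$. For $t\ge\min J$, the restrictions $i_l+\delta_l\le t$ with $l\in Q$ hold automatically. So, for fixed $x_I$, the process $T_Q$ is the sum over a scheme in $J$ for the kernel

$$g(y):=\sum_{i_l\in A_l\cap I,\ l\in Q}f\big((x_{i_l})_{l\in Q},y\big)$$

of order $d-q$, where $y$ collects the arguments outside $Q$. This kernel is bounded and is annihilated by integration in each argument.

By (4), we may replace $P_{I\cup J}$ by $P_I\otimes P_J$ at the cost of a factor $1+\varepsilon$. Apply the induction hypothesis in $x_J$ to $g$. Then, for each fixed $y$, apply it in $x_I$ to $f(\cdot,y)$. By Fubini's theorem,

$$\Big\|\sup_t|T_Q(t)|\Big\|_2\le2\gamma_q\gamma_{d-q}\,n^{d/2}\|f\|_{L_2(\mu_Q)}.$$

Here $\mu_Q$ is the product of $\mu_q$ in the coordinates of $Q$ and $\mu_{d-q}$ in the others. It is again a convex combination of diagonal measures. Thus the mixed parts contribute at most $Rn^{d/2}$ in total, where

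$$R:=2\sum_{0<|Q|<d}\gamma_{|Q|}\gamma_{d-|Q|}\|f\|_{L_2(\mu_Q)}.$$

**Order two.** Put $\mu_2:=(\Delta_2+P\otimes P)/2$ and assume $\|f\|_{L_2(\mu_2)}\le1$. Then $R\le C$. For $i\ne j$ we have $|\mathbf Ef(X_i,X_j)|\le\sqrt2\,c_{|i-j|}$. So Lemma 2 gives $|\mathbf ET(\infty)|\le Cn$ for schemes of length $n$.

Let $\sigma(n)$ be the supremum of the standard deviation of $T(\infty)$ over these schemes. The correlation between $T_{\rm left}(\infty)$ and $T_{\rm right}(\infty)$ is at most $\varepsilon$, so

$$\sigma(2n)\le\sqrt3\,\sigma(n)+Rn.$$

Since $\sqrt3<2$, we get $\sigma(n)\le Cn$, and hence $\|T(\infty)\|_2\le Cn$. Finally,

$$\sup_t|T_{\rm left}(t)+T_{\rm right}(t)|\le\max(T^*_{\rm left},T^*_{\rm right})+|T_{\rm left}(\infty)|.$$

Therefore $a(2n)\le\sqrt2\,a(n)+Cn$, and $a(n)\le\gamma_2n$ with an absolute constant $\gamma_2$.

**Orders $d\ge3$.** The triangle inequality gives $a(2n)\le2a(n)+Rn^{d/2}$. Since $2^{1-d/2}\le2^{-1/2}$, iteration yields

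$$n^{-d/2}a(n)\le\|f\|_{L_2(\Delta_d)}+4\cdot2^{-d/2}R.$$

The right-hand side has the form $\sum_j\theta_j\|f\|_{L_2(\rho_j)}$, where the numbers $\theta_j>0$ and the measures $\rho_j$ do not depend on $f$ or $n$. By the Cauchy–Schwarz inequality it is at most $\gamma_d\|f\|_{L_2(\mu_d)}$, where

$$\gamma_d:=\sum_j\theta_j=1+8\cdot2^{-d/2}\sum_{q=1}^{d-1}\binom dq\gamma_q\gamma_{d-q},\qquad\mu_d:=\gamma_d^{-1}\sum_j\theta_j\rho_j.$$

**Growth of $\gamma_d$.** Put $b_d:=\max(1,\gamma_dd^{d/2}/d!)$. We have $d!\ge d^{d/2}$ and $q^q(d-q)^{d-q}\ge(d/2)^d$. Hence, for $d\ge3$,

$$b_d\le9\sum_{q=1}^{d-1}b_qb_{d-q}.$$

With a larger absolute constant in place of 9, this also holds for $d=2$. The Catalan numbers satisfy the corresponding recursion with constant 1 and are bounded by $4^d$. Comparison gives $b_d\le C^d$, and so $\gamma_d\le C^dd^{d/2}$. □

#### *1.3.2. The general case.*

We first record three properties of the norms $\|\cdot\|_{(p)}$. Let $\nu$ be the sum of the laws of $X_{\mathbf i}$ over $\mathbf i\in\{1,\dots,dm\}^d$.

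Given any $\mathbf i$, shorten to $m$ every gap longer than $m$ between its successive values, and shift its least value to 1. The new tuple lies in $\{1,\dots,dm\}^d$. Applying (4) at the shortened gaps, to both tuples, shows that the law of $X_{\mathbf i}$ is at most $2^d\nu$. Thus

$$2^{-d}\|f\|_{(p)}\le\|f\|_{L_p(\nu)}\le(dm)^d\|f\|_{(p)}.\tag{10}$$

In particular, *step kernels*, that is, finite linear combinations of indicators of measurable rectangles, are dense in $\mathcal K_p$.

Next, use the lower bound in (4) for the tuple $k\mathbf i$, and let $k\to\infty$. This gives

$$\|f(X^*_{\mathbf i})\|_p\le\|f\|_{(p)}.\tag{11}$$

Similarly, sending only the $l$th index to infinity and using Jensen's inequality gives $\|E_lf\|_{(p)}\le\|f\|_{(p)}$. So the projection $\Pi:=\prod_l(\mathrm{Id}-E_l)$ onto canonical kernels satisfies

$$\|\Pi f\|_{(p)}\le2^d\|f\|_{(p)}.\tag{12}$$

*Proof of Theorem 1.* Assume first that $f$ is bounded, that $E_lf\equiv0$ for all $l$, and that $p=2r$ is an even integer.

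Suppose $\psi(1)\le\varepsilon$. The power $T(t)^r$ is the sum for the kernel $f^{\otimes r}$, of order $dr$, over the scheme repeated $r$ times. Hölder's inequality and (11) give $\|f^{\otimes r}\|_{L_2(\mu_{dr})}\le\|f\|_{(p)}^r$. By Lemma 3, for schemes whose length $n$ is a power of two,

$$\|T^*\|_p\le(Cdpn)^{d/2}\|f\|_{(p)}.\tag{13}$$

For arbitrary $m$, put $M:=dm$. By stationarity we may use the sample $X_{2M+1},\dots,X_{2M+n}$. Split $T_k(f)$ into $M^d$ parts according to the residues of the indices modulo $M$, and fix one part.

Among at most $d$ points on a cycle of length $M$, some cyclic gap is at least $m$. So the residues have representatives $r_1,\dots,r_d\in[1,2M]$ with $\max r_l-\min r_l\le M-m$. The stationary sequence

$$Z_j:=\big(X_{(j-1)M+r_1},\dots,X_{(j-1)M+r_d}\big),\qquad j\ge1,$$

is therefore $\psi$-mixing, with first coefficient at most $\varepsilon$. For this sequence, the kernel

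$$F(z_1,\dots,z_d):=f\big(z_1^{(1)},\dots,z_d^{(d)}\big)$$

satisfies $E_lF\equiv0$ and $\|F\|_{(p)}\le\|f\|_{(p)}$.

Put $r_*:=\min r_l$ and

$$A_l:=\{j:\ 2M<(j-1)M+r_l\le2M+n\}\subset[1,n+3],\qquad\delta_l:=(r_l-r_*)/M.$$

The chosen part of $T_k(f)$ is the sum $T(t)$ for $F$, $\{Z_j\}$ and this scheme, at $t=(3M+k-r_*)/M$. The length of the scheme can be taken to be a power of two not exceeding $8n$. Summing (13) over the parts proves (2) for even $p$ and the kernels considered so far.

Now let $\tau$ be any random index in $\{1,\dots,n\}$. By (10), (12) and density, the linear map $f\mapsto T_\tau(\Pi f)$ from $L_p(\nu)$ to $L_p(\mathbf P)$ has norm at most $C(d,m)(pn)^{d/2}$ for even $p$. Riesz–Thorin interpolation between consecutive even integers extends this to all $p\ge2$, with a larger $C(d,m)$. For canonical $f\in\mathcal K_p$, choose $\tau$ to maximize $|T_k(f)|$. This gives (2).

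For (3), put $p:=(x/(eC(d,m)))^{2/d}$. If $p\ge2$, then (2) and Markov's inequality bound the probability by $e^{-p}$. If $p<2$, the bound $e^{2-p}$ is trivial. □

## 2. Limit behavior of canonical von Mises statistics.

For $A,B\in\mathcal A$, put

$$\begin{aligned}\Gamma(A,B):={}&P(A\cap B)-P(A)P(B)\\&+\sum_{k\ge1}\big[\mathbf P(X_1\in A,X_{k+1}\in B)+\mathbf P(X_1\in B,X_{k+1}\in A)-2P(A)P(B)\big].\end{aligned}$$

The series converges absolutely by Lemma 2. Hence $\Gamma(A,B)=\lim_n\mathbf ES_n(1,A)S_n(1,B)$, where

$$S_n(t,A):=n^{-1/2}\sum_{i\le nt}\big(1_A(X_i)-P(A)\big).$$

So there is a centered Gaussian family $Y_t(A)$, continuous in $t\in[0,1]$ for each $A$, with

$$\mathbf EY_s(A)Y_t(B)=\min(s,t)\,\Gamma(A,B).$$

For each $t$ it is a finitely additive noise, in general not orthogonal.

Define $\eta_t(1_{A_1\times\dots\times A_d}):=Y_t(A_1)\cdots Y_t(A_d)$ and extend linearly to step kernels. Following [3], define the multiple integral

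$$\eta_t(f)=\int_{\mathfrak X^d}f(x_1,\dots,x_d)\,Y_t(dx_1)\cdots Y_t(dx_d)$$

as the mean-square limit of $\eta_t(f_j)$ along step kernels $f_j\to f$ in $\mathcal K_2$.

**Theorem 2.** *Let $\{X_i\}$ be strictly stationary with $\psi(k)\to0$. Let $f$ be a canonical kernel of any order $d$ such that $\mathbf Ef^2(X_{i_1},\dots,X_{i_d})<\infty$ for all $i_1,\dots,i_d$. Then $\eta_t(f)$ is well defined and has a continuous version, and*

$$V_n(\cdot,f)\xrightarrow{d}\eta_\cdot(f)\quad\text{in }D[0,1].$$

*The convergence holds jointly for finitely many such kernels, of possibly different orders.*

*If $f\in\mathcal K_p$ with $2\le p<\infty$, then the variables $\sup_t|V_n(t,f)|^p$ are uniformly integrable. In particular, $\mathbf E|V_n(f)|^p\to\mathbf E|\eta_1(f)|^p$.*

**Remark 3.** Condition (1) implies $\psi(1)<\infty$. In that case the law of $X_{\mathbf i}$ is at most $(1+\psi(1))^{d-1}$ times the law of $X^*_{\mathbf i}$. Together with (11), this shows that for uniform observations $\mathcal K_2$ is the kernel space $S_0$ of [3], with an equivalent norm. Also, $Y_1([0,x])$ is the Gaussian process of [3].

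Theorem 2 thus contains [3, Theorem 2], with the same kernels and the same limit. It also covers arbitrarily slow $\psi$-mixing (see [16] for examples) and sequences with $\psi(1)=\infty$, such as overlapping blocks of independent continuous variables.

The moment conditions on the diagonals can be lowered too. Let $P$ be uniform on $[0,1]$. For a partition $\pi$ of $\{1,\dots,d\}$ into $r=|\pi|$ classes, let $f_\pi$ be the function on $[0,1]^r$ obtained by identifying the arguments within each class. For a set $Q$ of classes, let $f_{\pi,Q}$ be the integral of $f_\pi$ over the variables outside $Q$. Call $Q$ *admissible* if it contains all one-point classes.

If every class of $\pi$ has one or two points, put $\operatorname{tr}_\pi f:=f_{\pi,Q}$, where $Q$ is the set of one-point classes. For a kernel $h$, let $h^\circ$ equal $h$ at points with pairwise distinct coordinates and zero elsewhere. For a constant $c$, viewed as a kernel of order zero, set $c^\circ=\eta_t(c)=c$.

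**Theorem 3.** *Let $\{X_i\}$ be strictly stationary and $[0,1]$-uniform, with $\psi(1)<\infty$ and $\psi(k)\to0$. Let $E_lf\equiv0$ for all $l$. For every partition $\pi$, with $r=|\pi|$, assume the following with respect to Lebesgue measure:*

*(a) if $2r<d$, then $f_\pi\in L_{2r/d}$;*

*(b) if $2r\ge d$, then $f_\pi\in L_1$, and $f_{\pi,Q}\in L_{2q/(2q+d-2r)}$ for every admissible $Q$ with $q=|Q|\ge1$.*

*Then, in $D[0,1]$,*

$$V_n(t,f)\xrightarrow{d}\sum_\pi t^{d-|\pi|}\,\eta_t\big((\operatorname{tr}_\pi f)^\circ\big),$$

*where the sum is over the partitions whose classes have one or two points.*

**Remark 4.** All exponents in (a) and (b) are at most 2, so these conditions hold for the kernels of [3]. For $d=2$ they read $\iint f^2<\infty$ and $\int|f(x,x)|\,dx<\infty$, the usual conditions for independent data. For symmetric $f$ and $d=3$ they read

$$f\in L_2,\qquad f(x,x,y)\in L_{4/3},\qquad \int f(x,x,\cdot)\,dx\in L_2,\qquad f(x,x,x)\in L_{2/3}.$$

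*Proof of Theorem 2.* We use approximation by step kernels, as in [3], with Theorem 1 supplying the uniform estimate.

**Step I: step kernels.** We use Ibragimov's central limit theorem [15, Theorem 18.5.1]. It states that if a centered strictly stationary $\varphi$-mixing sequence has a finite moment of order greater than two, and the variances of its partial sums tend to infinity, then the standardized sums are asymptotically normal. Every $\psi$-mixing sequence is $\varphi$-mixing.

Fix $A_1,\dots,A_k\in\mathcal A$ and $t$. The variance of any linear combination of the $S_n(t,A_j)$ converges to that of the same combination of the $Y_t(A_j)$. If the limit is positive, the quoted theorem applies. If it is zero, the combination tends to zero in $L_2$. So $(S_n(t,A_j))_j$ converges in law to $(Y_t(A_j))_j$.

Increments over disjoint time intervals are asymptotically independent. Indeed, deleting $[n^{1/4}]$ summands from the start of each interval changes them by $o(1)$, and then (4) applies. By stationarity, all finite-dimensional distributions converge.

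Theorem 1 with $d=1$ and $p=4$ gives

$$\mathbf P\Big(\sup_{t\le\delta}|S_n(t,A_j)|>x\Big)\le C(m)\,\delta^2x^{-4}.$$

Together with stationarity, this yields tightness. Hence $(S_n(\cdot,A_j))_j$ converges in law to the continuous process $(Y_\cdot(A_j))_j$.

For a step kernel $g$, the process $V_n(t,\Pi g)$ is the same polynomial in the $S_n(t,A_j)$ as $\eta_t(g)$ is in the $Y_t(A_j)$. So $V_n(\cdot,\Pi g)\xrightarrow{d}\eta_\cdot(g)$, jointly for finitely many step kernels.

**Step II: the integral.** By Step I, Fatou's lemma, (2) and (12), every step kernel $g$ satisfies

$$\Big\|\sup_t|\eta_t(g)|\Big\|_2\le C(d,m)\|g\|_{(2)}.$$

If step kernels $f_j$ converge to $f$ in $\mathcal K_2$, then $\eta_\cdot(f_j)$ is therefore a Cauchy sequence in $L_2(\mathbf P;C[0,1])$. Its limit $\eta_\cdot(f)$ does not depend on the choice of $\{f_j\}$.

**Step III: passage to the limit.** Since $\Pi f=f$, inequalities (2) and (12) give

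$$\sup_n\Big\|\sup_t|V_n(t,f)-V_n(t,\Pi f_j)|\Big\|_p\le C(d,m)\,p^{d/2}\|f-f_j\|_{(p)}.\tag{14}$$

Take $p=2$. Steps I and II and the approximation theorem [2, Theorem 4.2] prove the convergence in law, including its joint form.

If $f\in\mathcal K_p$, choose $f_j\to f$ in $\mathcal K_p$. For fixed $j$, the variables $\sup_t|V_n(t,\Pi f_j)|$ are bounded in $L_{2p}$ by Theorem 1. Uniform integrability now follows from (14). □

*Proof of Theorem 3.* Constants may now depend on $d$, $m$ and $\psi(1)$. Let $U_k(h)$ be the sum of $h(X_{\mathbf i})$ over tuples of pairwise distinct indices not exceeding $k$. Then

$$T_k(f)=\sum_\pi U_k(f_\pi).$$

Observations with distinct indices have uniformly bounded joint densities, so they are a.s. distinct. Hence $U_k(h)=T_k(h^\circ)$ a.s., and $\|h^\circ\|_{(2)}\le C\|h\|_{L_2}$. If $h\in L_2$ and $E_lh=0$ Lebesgue-a.e. for all $l$, then $h^\circ$ is canonical. Theorems 1 and 2 therefore apply to $U_k(h)$.

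The remaining argument is the truncation used for Marcinkiewicz-type laws for $U$-statistics; compare [12].

Suppose $2r<d$. Put $p:=2r/d<1$ and $a:=n^{d/2}$, so that $n^r=a^p$. Then

$$\mathbf E\min\Big(1,\ a^{-1}\max_{k\le n}|U_k(f_\pi)|\Big)\le C\int\min\big(a^p,a^{p-1}|f_\pi|\big).$$

The integrand is at most $|f_\pi|^p$ and tends to zero pointwise. So these partitions are negligible.

Suppose $2r\ge d$. The Hoeffding decomposition is $f_\pi=\sum_Qh_Q$, where $h_Q:=\Pi f_{\pi,Q}$ and $\Pi$ acts on the variables in $Q$. By degeneracy, $f_{\pi,Q}=0$ a.e. unless $Q$ is admissible. With $q=|Q|$, we have

$$U_k(f_\pi)=\sum_{Q\text{ admissible}}\ \prod_{j=q}^{r-1}(k-j)\cdot U_k(h_Q).\tag{15}$$

Classes outside an admissible $Q$ have at least two points, so $d\ge2r-q$. Equality holds exactly when the classes in $Q$ have one point and all the others have two.

In the case of equality, $h_Q=\operatorname{tr}_\pi f$, which is a constant or belongs to $L_2$ by (b), and $r-q=d-r$. By the joint convergence in Theorem 2, the sum of all such terms, taken at $k=[nt]$ and divided by $n^{d/2}$, converges to the stated limit.

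It remains to consider $d>2r-q$. Then $q\ge1$, and $p:=2q/(2q+d-2r)$ lies in $[1,2)$. For admissible subsets of $Q$, the exponent in (b) is at least $p$. Thus $h:=h_Q\in L_p$.

Put $a:=n^{q/p}$ and write $h=\Pi(h1_{|h|\le a})+\Pi(h1_{|h|>a})$. Apply Theorem 1 to the first part and the triangle inequality to the second. Since $n^q=a^p$,

$$a^{-1}\mathbf E\max_{k\le n}|U_k(h)|\le C\Big(\int a^{p-2}h^21_{|h|\le a}\Big)^{1/2}+C\int a^{p-1}|h|1_{|h|>a}.$$

Both integrands are dominated by $|h|^p$ and tend to zero pointwise. As $n^{r-q}a=n^{d/2}$, the corresponding term of (15) is $o_{\mathbf P}(n^{d/2})$ uniformly in $k\le n$. □
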